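# Worst-Case Sample Complexity of Dependency Constraints: The Large-Alphabet Exponent at Every Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependency decomposition assigns to each set $\sigma$ of marginal constraints the largest entropy compatible with those marginals. For every fixed $\sigma$, we determine the worst-case growth in the number of independent samples needed to estimate this entropy to fixed accuracy as the alphabet size $k$ increases. The number is polynomial when $\sigma$ is decomposable. Otherwise it is $\exp(k^{w+o(1)})$, where $w\ge2$ is an integer given by an explicit formula in the vertex connectivities among the constraints. The lower bound holds for every estimator, even if errors of size $o(\log k)$ are allowed, and the plug-in estimator attains the exponent. The number of parameters does not determine $w$. As consequences, in the same worst-case sense, the order-$d$ connected information of $n>d\ge2$ variables has exponent $d$, and the unique information $I_{\rm dep}$ has exponent $2$.

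## I. Introduction

A standard way to ask which interactions matter in a complex system is to retain some of its marginals, maximize entropy, and measure what was lost. This procedure underlies reconstructability analysis [2, 3], connected information [4, 5], and hierarchical log-linear modeling [6]. James, Emenheiser, and Crutchfield [1] arrange all such experiments in a single lattice, the *dependency structure*. From it they obtain a partial information decomposition [7], called $I_{\rm dep}$.

Reference [1] ends by pointing to an unexplored issue: the statistical significance of this structure when it is computed from data. One might expect no difficulty. Marginals are easier to sample than the joint distribution, and the maximum entropy is a continuous function of them. However, the modulus of continuity can be extremely poor, to a degree that depends on how the constraints overlap.

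We determine this dependence for the whole lattice, in the worst case over distributions, with the variables fixed and the alphabet size $k$ growing. Each node $\sigma$ has an integer exponent $w(\sigma)$, computable from minimum vertex cuts. Decomposable nodes have $w=0$ and need polynomially many samples. Every other node needs $\exp(k^{w+o(1)})$ samples. Thus a single number derived from the marginals can be far harder to learn than the entire joint distribution.

Section II fixes notation and reviews earlier work. Section III defines the exponent and states the theorem. Section IV evaluates it on examples, including $I_{\rm dep}$. Section V discusses its meaning and limits, and Section VI concludes. The appendices prove the theorem.

## II. Background

### A. Constraint Lattice

Let $V$ be a set of $n$ variables, each with $k$ letters. A node of the constraint lattice is a family $\sigma$ of $m$ nonempty subsets of $V$, called *constraints*. They cover $V$, and none contains another. Let $G$ be the graph that joins two variables when they share a constraint.

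For a distribution $p$, let $p_\sigma$ maximize entropy among the distributions $q$ with $q_F=p_F$ for all $F\in\sigma$. Write
$$H_\sigma(p)=H(p_\sigma).$$
The structure that $\sigma$ misses is $D(p\,\|\,p_\sigma)=H_\sigma(p)-H(p)$.

A *cell* is a joint outcome, and its restriction to $F$ is its *$F$-view*. Logarithms are binary. Positive constants $c,C$ may change from line to line but never depend on $k$.

### B. Estimation

Let $N_\sigma(k,\varepsilon)$ be the least $N$ for which some function of $N$ independent samples is within $\varepsilon$ of $H_\sigma(p)$, with probability at least $2/3$, for every $p$. The sample complexity of any other functional is defined in the same way. The *plug-in* estimator evaluates the functional at the empirical distribution.

We use two standard facts. First, distributions on a set $\Omega$ at total variation distance $\delta$ satisfy [8]
$$|H(q)-H(q')|\le\delta\log|\Omega|+H(\delta,1-\delta)\le(\log|\Omega|+2)\sqrt\delta .\tag{1}$$
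Second, their $N$-fold products are at distance at most $N\delta$. So if a functional differs between them by more than $2\varepsilon$, its sample complexity is at least $1/(3\delta)$.

### C. Extant Results

Macke, Murray, and Latham [9] study the bias of maximum entropy estimates and show that misspecification can enlarge it. Straszak and Vishnoi [10] prove polynomial stability of maximum entropy distributions when the marginal polytope has small integer facet normals. Rauh et al. [11] show that $I_{\rm dep}$ is continuous. They note that $I_{\rm BROJA}$ [12] has the stronger property of asymptotic continuity, and leave that property open for other decompositions.

The closest structural results concern contingency tables. De Loera and Onn [13] represent every rational polytope by three-way tables with fixed two-way margins. Berstein and Onn [14] prove exponential lower bounds on the Graver complexity of such tables. Exponential ill-conditioning is therefore known to occur. Our contribution is its exact exponent for every constraint set, together with the resulting statistical bounds.

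Several tools are borrowed. The upper bound combines a Hoffman-type error bound [15], Gomory–Hu trees [16, 17], and a block argument in the spirit of Santos and Sturmfels [18]. The lower bound uses the sphere method of Behrend and of Ruzsa and Szemerédi [19, 20], the number-on-the-forehead arrangement [21], and a ball-growing argument familiar from multiway cuts [22].

## III. The Exponent of a Constraint Set

### A. Prime Pieces

Say that $\sigma$ *splits* if $V=A\cup B$ for proper subsets $A,B$ such that every constraint lies in $A$ or in $B$, and $A\cap B$ lies in some constraint. Let $\sigma|_A$ consist of the maximal sets among the $F\cap A$. Then
$$H_\sigma(p)=H_{\sigma|_A}(p_A)+H_{\sigma|_B}(p_B)-H(p_{A\cap B}).\tag{2}$$
Indeed, submodularity bounds the left side by the right. Gluing the two maximizers, conditionally independently given $A\cap B$, gives equality.

A constraint set that does not split is *prime*. Repeated splitting reduces any $\sigma$ to prime pieces. It is *decomposable* when each piece is a single constraint [6].

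**Lemma 1.** *Suppose $\sigma$ is prime and $m>1$. Then $m\ge3$, every variable lies in at least two constraints, and $G-F$ is nonempty and connected for every $F\in\sigma$.*

*Proof.* Two constraints would split along their intersection. A variable $v$ lying only in $F$ would give the split $A=F$, $B=V\setminus\{v\}$. The graph $G-F$ is nonempty because no other constraint lies inside $F$. If it were disconnected, $\sigma$ would split along $F$. ∎

### B. Linkage and Live Levels

The *boundary* $\partial\mathcal A$ of a subfamily $\mathcal A\subseteq\sigma$ is the set of variables that occur both in $\mathcal A$ and in $\sigma\setminus\mathcal A$. The *linkage* of distinct constraints is
$$\lambda(F,F')=\min\{|\partial\mathcal A| : F\in\mathcal A,\ F'\notin\mathcal A\}.$$
By Menger's theorem, this is the largest number of vertex-disjoint paths from $F$ to $F'$ in $G$, where a shared variable counts as a path. To see this, note that each such boundary meets every path. Conversely, suppose $X$ meets every path. Let $\mathcal A$ consist of $F$ and the constraints reachable from $F\setminus X$ in $G-X$. Then $\partial\mathcal A\subseteq X$.

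For each integer *level* $j\ge0$, define the *class* and *core* of $F$ by
$$\mathcal F_j(F)=\{F\}\cup\{F':\lambda(F,F')\ge j\},\qquad C_j(F)=\bigcap_{F'\in\mathcal F_j(F)}F'.$$
A cut separating $F$ from $F''$ separates $F'$ from one of them. Hence the classes at each level partition $\sigma$. As $j$ increases, classes shrink and cores grow.

**Definition.** Level $j$ is *live* for $F$ if
$$|\mathcal F_j(F)|\ge3\quad\text{and}\quad|C_j(F)|<j .$$
For prime $\sigma$, put
$$w(\sigma)=\max_{F\in\sigma}\ \#\{j: j\text{ is live for }F\}.\tag{3}$$
For general $\sigma$, take the maximum over its prime pieces. The theorem below holds for any order of splitting, so the result does not depend on that order.

**Lemma 2.** *If $\sigma$ is decomposable, then $w(\sigma)=0$. Otherwise $w(\sigma)\ge2$.*

*Proof.* A single constraint has no live level. Now let $\sigma$ be prime with $m\ge3$, and let $a$ variables lie in all its constraints. The boundary $X$ of any nontrivial cut contains these variables.

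If $|X|\le a+1$, then $X$ lies in a constraint. By primality, the constraints on one side of the cut all lie inside $X$. Such a constraint has at most one variable beyond the common ones. By Lemma 1 it is then contained in another constraint, which is impossible.

So all linkages are at least $a+2$, and levels $a+1$ and $a+2$ are live. ∎

### C. Quantifying Sample Complexity

**Theorem.** *Fix a constraint set $\sigma$, and let $w=w(\sigma)$.*

*(a) There is a constant $C$ such that, for all $k\ge2$ and $0<\varepsilon\le1$, the plug-in estimator achieves*
$$N_\sigma(k,\varepsilon)\le\varepsilon^{-4}\exp(Ck^{w}\log k).$$

*(b) Suppose $w>0$. For each $\eta>0$ there is $c>0$ such that, for all large $k$, there are distributions $p,p'$ at total variation distance at most $\exp(-k^{w-\eta})$ with*
$$p=p_\sigma,\qquad D(p'\,\|\,p'_\sigma)\ge c\log k,\qquad H_\sigma(p')-H_\sigma(p)\ge c\log k .$$

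*Consequently, $N_\sigma(k,\varepsilon)$ is polynomially bounded in $k$ and $1/\varepsilon$ when $\sigma$ is decomposable. For every other $\sigma$,*
$$N_\sigma(k,\varepsilon)=\exp\!\big(k^{\,w(\sigma)+o(1)}\big)\qquad(k\to\infty)$$
*whenever $\varepsilon$ is bounded below and $\varepsilon=o(\log k)$.*

Appendix A proves (a), and Appendices B–D prove (b). The last assertions then follow from Lemma 2 and Section II B.

Part (b) also concerns significance testing. At least $\exp(k^{w-\eta})/3$ samples are needed to distinguish a model that fits exactly from one that misses $c\log k$ bits.

## IV. Examples & Comparisons

The following values come directly from Eq. (3).

| Constraint set | $w$ |
|---|---|
| Any decomposable set | $0$ |
| Pairwise constraints on a graph with a cycle | $2$ |
| $012:013:023$ | $2$ |
| All $d$-subsets of $n$ variables, $2\le d<n$ | $d$ |
| Three disjoint blocks of $t\ge2$ variables, each block a constraint, and $s\ge2$ further variables, each paired with every block variable | $\min(s,t)$ |
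| $T01:T02:T12:012$, where $T$ is a block of $t\ge1$ further variables | $2+\min(t,3)$ |

The last two rows are prime models with arbitrarily large constraints and bounded exponent. In the fifth row, the $s$ extra variables form a bottleneck. In the sixth, for $t\ge4$, the live levels of a large constraint are $1,2,3,t+1,t+2$. Parameter counting therefore does not predict the answer, even for prime models.

### A. Connected Information

Let $\sigma_d$ consist of all $d$-subsets of $V$. The connected information of order $d$ is $H_{\sigma_{d-1}}-H_{\sigma_d}$ [4].

**Corollary 1.** *Fix $n\ge3$ and the accuracy. The connected information of order $d$ has sample complexity $\exp(k^{d+o(1)})$ for $2\le d<n$, and $\exp(k^{n-1+o(1)})$ for $d=n$.*

*Proof.* Estimating the two terms separately gives the upper bound. The terms have different exponents. So an estimator of their difference, combined with one of the easier term, estimates the harder term. Medians of repeated estimates restore the success probability. ∎

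### B. Unique Information

For sources $X_0,X_1$ and target $Y$, Ref. [1] defines the unique information of $X_0$ as $I_{\rm dep}=\min\{\alpha,\beta\}$. Here $\alpha$ and $\beta$ are the values of $I[X_0:Y|X_1]$ at the nodes $X_0Y:X_1Y$ and $\triangle=X_0X_1:X_0Y:X_1Y$, respectively. In particular,
$$\beta=H[X_0X_1]+H[X_1Y]-H[X_1]-H_\triangle .\tag{4}$$

**Corollary 2.** *For three $k$-letter variables and fixed accuracy, $I_{\rm dep}$ has sample complexity $\exp(k^{2+o(1)})$. It is not asymptotically continuous.*

*Proof.* The map $p\mapsto p(y)p(x_0|y)p(x_1|y)$ is Lipschitz in total variation, with an absolute constant. By Eq. (1), $\alpha$ needs only polynomially many samples. Equation (4) and part (a) now give the upper bound.

For the lower bound, consider a fair bit $Y$, with $X_0=X_1$ equal to $Y$ with probability $3/4$. This has $\beta=0$ and $\alpha=\gamma$ for some $0<\gamma\le1$. Let $r$ be the product of $\lfloor\log k\rfloor$ copies of it.

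Mix any $p$, with weight $\theta=\gamma/4$, with $r$ placed on disjoint letters. Every variable reveals the component, so $\alpha$ and $\beta$ average over the mixture. Since
$$(1-\theta)\gamma\lfloor\log k\rfloor\ge\theta\log k\ge\theta\beta(p),$$
the mixture has $I_{\rm dep}=\theta\beta(p)$.

Apply this to the pair in part (b) for $\triangle$. By Eqs. (1) and (4), we obtain two $2k$-letter distributions within $\exp(-k^{2-\eta})$ of each other whose unique informations differ by $c\log k$. This proves the lower bound. It also contradicts asymptotic continuity, which requires the difference to be $o(\log k)$ whenever the distance tends to zero. ∎

This settles the asymptotic continuity question of Ref. [11] for $I_{\rm dep}$. By contrast, the asymptotic continuity of $I_{\rm BROJA}$ makes its sample complexity polynomial.

## V. Discussion

### A. What the Formula Counts

Informally, the hard distributions contain a long chain of linear equations that repeatedly doubles a perturbation. A tiny change at one end permits a large rearrangement at the other. The exponent measures the longest chain that fits in the marginal tables.

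Each clause of the definition has a role. Doubling takes three constraints, since two give only a network flow problem. Linkage $j$ allows two constraints to agree on about $k^j$ separate addresses. A variable common to all constraints of a class cannot change along a chain built within that class, so a large core cuts the chain into short segments. Each live level contributes one factor of $k$ to the length.

### B. Shortcomings

The theorem concerns the worst case, and its hard distributions have many empty cells. Distributions far from the boundary of the simplex are easy. Indeed, $H_\sigma$ is concave with values in $[0,n\log k]$. So if $|p'-p|\le\theta p$ in every cell, with $\theta\le1$, then $|H_\sigma(p')-H_\sigma(p)|\le\theta n\log k$. Polynomially many samples thus suffice when all cell probabilities are at least inverse polynomial.

The constants depend on $\sigma$, so the theorem does not address a growing number of variables. It also leaves open the factor $k^{o(1)}$ in $\log N_\sigma$.

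## VI. Conclusion

On large alphabets, the worst-case statistical cost of each node of the dependency structure is governed by one integer, given by Eq. (3). Outside the decomposable nodes, no estimator has a distribution-free polynomial guarantee. Polynomial guarantees for these entropies, for higher-order connected information, or for $I_{\rm dep}$ must therefore rest on assumptions about the distribution.

## Appendix A: The Upper Bound

By Eqs. (1) and (2), it suffices to treat prime $\sigma$.

### A.1 A tree of tables

The function $|\partial\mathcal A|$ is symmetric and submodular. It therefore has a Gomory–Hu tree [16, 17]. This is a tree on $\sigma$ in which the two sides of each edge $e=FF'$ form a minimum cut between $F$ and $F'$. Let $S_e$ be the boundary of that cut. Then
$$|S_e|=\lambda(F,F'),\qquad S_e\supseteq F\cap F'.$$

Put $B_F=F\cup\bigcup_{e\ni F}S_e$. A variable lies in $B_F$ exactly when $F$ belongs to the subtree spanned by the constraints containing that variable. So the $B_F$ form a junction tree with separators $S_e$. As in Eq. (2),
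$$H_\sigma(p)=\max_\mu\Big[\sum_FH(\mu_F)-\sum_eH(\mu_e)\Big].\tag{A1}$$
Here $\mu_F$ is a distribution on $B_F$ with $F$-marginal $p_F$. The two tables at the ends of an edge $e$ have a common $S_e$-marginal $\mu_e$.

Regard these marginal conditions as homogeneous linear equations in the entries of both the $\mu_F$ and the $p_F$. For $K\subseteq\sigma$, let $\mathsf M_K$ be the following submatrix of the system. Its columns are the entries of $\mu_F$ and $p_F$ for $F\in K$. Its rows are the equations of the constraints in $K$ and of the tree edges with both ends in $K$. Each column has at most $m$ nonzero entries, all $\pm1$.

### A.2 Circuits

A *circuit* of a matrix is a nonzero kernel vector of minimal support, scaled to have coprime integer entries. Every kernel vector is a positive combination of circuits that *conform* to it, meaning that their nonzero entries have the same signs as its corresponding entries [23].

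Let $\Gamma(K)\ge1$ be the largest $\ell_1$-norm of a circuit of $\mathsf M_K$.

**Lemma 3.** $\log\Gamma(\sigma)=O(k^{w}\log k)$.

*Proof.* Suppose first that $|K|\le2$. After changing signs of rows, each column of $\mathsf M_K$ has at most one $+1$ and at most one $-1$. The matrix is then totally unimodular, so its circuits have entries $0,\pm1$. Hence $\log\Gamma(K)=O(\log k)$.

Write $C(K)=\bigcap_{F\in K}F$. Call $K$ *rooted* if it is a class at level $|C(K)|$. The whole family $\sigma$ is rooted. So is every level-$j$ class $K$ with $|C(K)|\ge j$, since its members have pairwise linkage at least $|C(K)|$.

Let $w(K)$ be the largest number of live levels above $|C(K)|$ for any member of $K$. We show by induction on $|K|$ that every rooted $K$ satisfies
$$\log\Gamma(K)=O(k^{w(K)}\log k).$$

Let $|K|\ge3$ and $a=|C(K)|$. For each $F\in K$, take its class at the first level above $a$ that is not live for $F$. Since classes are nested, this partitions $K$ into parts $K_i$, taken at levels $j_i$. Each part has at most two members, or else has $|C(K_i)|\ge j_i>a$. In the second case it is rooted and smaller than $K$. In both cases, levels $a+1,\dots,j_i-1$ are live for its members.

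The matrix $\mathsf M_K$ is block diagonal, with one block for each value of the variables in $C(K)$. A circuit $g$ lies in a single block. Let $R$ consist of the rows of that block belonging to tree edges between different parts. An edge leaving $K_i$ has $|S_e|<j_i$. So the number of rows of $R$ that touch $K_i$ is
$$r_i\le mk^{\,j_i-1-a}.$$

Disregarding the rows between parts, decompose $g$ into conforming circuits $g^s$ of the matrices $\mathsf M_{K_i}$. The vectors $Rg^s$ then have a positive linear dependence. Choose a circuit $(c_s)$ conforming to this dependence, and keep only the indices in its support. The vector $\sum_sc_sg^s$ is a nonzero integer kernel vector of $\mathsf M_K$ supported within the support of $g$. It is therefore an integer multiple of $g$.

The retained $Rg^s$ are minimally dependent, so at most $r_i+1$ of them come from $K_i$. Cramer's rule and Hadamard's inequality give $c_s\le\prod_{t\ne s}m\|g^t\|_1$. Hence
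$$\|g\|_1\le\prod_s2m\|g^s\|_1\le\prod_i\big(2m\,\Gamma(K_i)\big)^{r_i+1}.$$

Take logarithms. A part with at most two members contributes $O(k^{j_i-1-a}\log k)$. Any other part contributes $O(k^{j_i-1-a+w(K_i)}\log k)$. Each exponent counts distinct live levels above $a$ of a single constraint, and so is at most $w(K)$. ∎

### A.3 Stability

Let $\mu$ attain Eq. (A1) for $p$, and let $\mu'$ be feasible for $p'$. Put $\Delta=(p'_F-p_F)_{F\in\sigma}$.

Decompose the kernel vector $(\mu'-\mu,\Delta)$ into conforming circuits, and discard those whose second component is zero. The remaining sum has the form $(\nu,\Delta)$. Each retained circuit has a second component of norm at least one, so $\|\nu\|_1\le\Gamma(\sigma)\|\Delta\|_1$.

Each entry of $\mu+\nu$ lies between those of $\mu$ and $\mu'$. Thus $\mu+\nu$ is feasible for $p'$. Applying Eq. (1) to Eq. (A1), and then exchanging $p$ and $p'$, gives
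$$|H_\sigma(p)-H_\sigma(p')|\le C\log k\,\sqrt{\Gamma(\sigma)\|\Delta\|_1}.$$
For the empirical distribution, $\mathbb E\|\Delta\|_1\le m\sqrt{k^n/N}$. Markov's inequality and Lemma 3 prove part (a). ∎

## Appendix B: Connecting Three Constraints

For part (b), choose a prime piece attaining $w$ and hold all other variables constant. We may thus assume that $\sigma$ is prime.

Choose $F_1$ with $w$ live levels, and abbreviate its classes and cores to $\mathcal F_j$ and $C_j$. Let $\ell$ be its highest live level. Choose two further constraints $F_2,F_3\in\mathcal F_\ell$.

A *cable* is a connected set of vertices of $G$ that meets at least two of $F_1,F_2,F_3$.

**Lemma 4.** *For arbitrarily large integers $h$, there is a multiset of cables such that:*

1. *each variable lies on at most $h$ cables;*
2. *each of $F_1,F_2,F_3$ meets at least $h\ell$ cables;*
3. *each cable contains at most one variable of $F_1$.*

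*Proof.* Give the cables nonnegative weights, with total weight at most one at each variable. Maximize the least total weight meeting any $F_i$. The dual linear program minimizes $\sum_vy_v$ over $y,\pi\ge0$, subject to $\pi_1+\pi_2+\pi_3=1$ and
$$\sum_{v\in K}y_v\ge\sum_{i:\,K\cap F_i\ne\emptyset}\pi_i\qquad\text{for every cable }K.\tag{B1}$$
We show that its value is at least $\ell$.

Let $D_i(v)$ be the least $y$-weight of a path from $F_i$ to $v$, not counting $v$ itself. For $0\le t<\pi_i$, consider the set
$$\{v: D_i(v)\le t<D_i(v)+y_v\}.$$
It meets every path from $F_i$ to either of the other two constraints. Indeed, the last vertex of such a path has $D_i(v)+y_v>t$ by Eq. (B1), and the first vertex with this property has $D_i(v)\le t$. The set therefore has at least $\ell$ elements.

Let $a_i(v)$ be the length of $[D_i(v),D_i(v)+y_v)\cap[0,\pi_i)$. Integrating over $t$ gives $\sum_va_i(v)\ge\ell\pi_i$.

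Next, $\sum_ia_i(v)\le y_v$. This is clear if at most one term is positive. Otherwise, let $I$ index the positive terms, and apply Eq. (B1) to the union of shortest paths to $v$ from the $F_i$, $i\in I$. This gives
$$y_v\ge\sum_{i\in I}\big(\pi_i-D_i(v)\big)\ge\sum_{i\in I}a_i(v).$$
Thus $\sum_vy_v\ge\ell$. Scaling a rational primal optimum gives properties 1 and 2.

For property 3, span each cable that meets $F_1$ by a forest rooted at its $F_1$-vertices. Keep one root path to $F_2$ and one to $F_3$, whenever the cable meets them. Paths with a common root form one new cable. Paths with different roots form two disjoint ones. This preserves properties 1 and 2. ∎

## Appendix C: A Long Chain of Cells

Fix $h$ and the cables, and let $M\ge3$ be an integer parameter. Constants may now depend on $h$. "Bounded" means bounded independently of $M$. Call a signed table *null* if all its $\sigma$-marginals vanish.

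**Proposition.** *On alphabets of size $O(M^h)$ there is a null table $z$, with support $S$, having the following properties.*

1. *If each view of a cell is also a view of some cell of $S$, then that cell is in $S$.*
2. *Every null table supported on $S$ is a multiple of $z$.*
3. *The cells of $S$ pair off with opposite values of $z$. These values include $\pm1$ and $\pm2^{-L}$, where $L\ge cM^{hw-4}$.*
4. *Each cell of $S$ has* tokens *$(\rho_F)_{F\in\sigma}$ from a bounded set. The token $\rho_F$ is part of the letter of every variable outside $F$. The tokens determine the sign of $z$.*

The rest of this appendix proves the Proposition.

### C.1 Addresses

Introduce $h$ digits for each live level, listed in order of increasing level. An *address* is a digit vector $u\in\{0,\dots,M-1\}^{hw}$.

A variable $v\in F_1$ *follows* the digits of level $j$ if $v\notin C_j$. Since $|C_j|<j\le|F_1|$, every digit has a follower.

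Give each $v\in F_1$ a list of $h$ integer linear forms in the digits it follows. Assign distinct forms from this list to the cables through $v$. Assign each cable that misses $F_1$ a new form in all the digits. Choose the coefficients, independently of $M$, so that:

- **(G1)** For live $j$, the forms of any $j$ variables of $F_1$ determine the digits of level at most $j$, given the remaining digits.
- **(G2)** For $i=1,2,3$, the forms of the cables meeting $F_i$ determine $u$.

Generic coefficients have these properties, by Hall's matching theorem. For (G1), a set of the relevant digits with lowest level $j'$ has at most $h(j-j'+1)$ members. A level-$j'$ digit occurs in at least $h(j-|C_{j'}|)\ge h(j-j'+1)$ of the forms. For (G2), the two counts are at most $h(\ell-j'+1)$ and at least $h\ell-h|C_{j'}|$. So each matrix in question has a maximal minor that is a nonzero polynomial in the coefficients. Some integer choice makes all these minors nonzero.

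Let $R_i$ denote the values on the cables meeting $F_i$, and $B$ the values on the cables missing $F_1$. By (G2), there is a rational matrix $\Lambda$ with $B(u)=\Lambda R_1(u)$ for all $u$.

Any two cables meet a common $F_i$. After clearing denominators, the quadratic form $\|B-\Lambda R_1\|^2$ can therefore be written as
$$Q_1(R_1)+Q_2(R_2)+Q_3(R_3),$$
with integer quadratic forms $Q_i$. At every address, the three terms are $O(M^2)$ and sum to zero. By pigeonhole, all three are constant on a set $U$ of addresses with
$$L=|U|\ge cM^{hw-4}.$$
This set has the following property.

- **(G3)** Suppose an assignment of values to the cables has $R_i=R_i(u_i)$ for some $u_1,u_2,u_3\in U$. Then it is the assignment given by $u_1$, and $u_1=u_2=u_3$.

Indeed, the three terms still sum to zero. So $B=\Lambda R_1=B(u_1)$, and (G2) gives the equality of the addresses.

### C.2 States

The *load* of $v\in F_1$ at an address consists of the values of its $h$ forms, together with a *mark*. For each digit that $v$ follows, the mark records the residue modulo $3$ and whether the digit is $0$, $M-1$, or neither. The mark of one fixed variable in $F_1\setminus F_2$ also contains a counter modulo $4$, initially zero.

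A *state* lists the loads of all variables of $F_1$. Its mark lists their marks.

Traverse the addresses in reflected Gray-code order. Each step changes one digit by $\pm1$, and at that step every later digit equals $0$ or $M-1$. We turn this traversal into a sequence of states, in which each *update* changes one load and has a level and a *carrier* constraint.

- When a digit of level $j$ changes, update its followers one at a time. The update of $v$ has level $j$. Its carrier is a constraint in $\mathcal F_j$ that misses $v$. One exists because $v\notin C_j$.
- At each address in $U$, increment the counter twice. These two updates have level $\ell$ and carrier $F_2$. The state between them is a *halving state*.

Every update changes the mark of the updated variable. The halving states are exactly those with an odd counter.

**Lemma 5.** *Let $s$ be the state just before or just after an update of level $j$. Any term of the sequence with the same mark as $s$, and the same loads on some $j$ variables, is that same term. In particular, no state repeats.*

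*Proof.* The residues in the mark show whether a digit is partway through a change. If so, they show which digit it is and which followers hold its larger value. The recorded form values are therefore those of a base address, plus offsets determined by the mark. Here the base address uses the smaller value of any changing digit.

All digits of level above $j$ are extreme at $s$, so the mark determines them. By (G1), the $j$ loads determine the rest of the base address. The base address and the mark together locate the term in the sequence. ∎

### C.3 Cells

The letter of a variable consists of a load and the tokens $\rho_F$ for all $F$ not containing it. Loads outside $F_1$ are blank unless specified below.

For $F\ne F_1$, the token $\rho_F$ lies in $\{0,1,2,3\}$. The token $\rho_{F_1}$ consists of a *color* and a *spare symbol*, the latter zero unless specified. No constraint contains another, so the $F$-view shows every token except $\rho_F$. In particular, every constraint other than $F_1$ sees the color.

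A *box* chooses an ordered pair of distinct values $(a_F,b_F)$ for each token $\rho_F$ with $F\ne F_1$. We identify it with its signed table
$$\chi=\bigotimes_{F\ne F_1}(\delta_{a_F}-\delta_{b_F}).$$
We display only the factors for $F_2$ and $F_3$. All other factors are $\delta_0-\delta_1$.

Put $e=\delta_0-\delta_1$, $e'=\delta_1-\delta_2$, and $g_i=\delta_{i-1}-\delta_i$ for $i=1,2,3$. Then
$$\begin{aligned}&e\otimes(g_1+g_2)+e\otimes(g_2+g_3)-(e+e')\otimes g_1-(e+e')\otimes g_3\\&\qquad+e'\otimes(g_1+g_2+g_3)\;=\;2\,e\otimes g_2+e'\otimes g_2 .\end{aligned}\tag{C1}$$
All five tensors on the left are boxes. Comparing coefficients of $g_1$ and $g_3$ shows that, up to scale, this is their only combination lying in the span of $e\otimes g_2$ and $e'\otimes g_2$. The same statements hold with $e$ and $e'$ exchanged.

The set $S$ is a union of *pieces*. Each piece has a box $\chi$ and a coefficient $\tau$. Its tokens range over the box, and $z=\tau\chi$ on its cells. There are three kinds.

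**Ends.** There is one piece at the first state and one at the last. In each, $F_1$ carries that state.

**Wires.** Each update, of a variable $v$ with carrier $F$, gives a wire with two halves. In the first half, $F_1$ carries the old state and the spare symbol equals $\rho_F$. In the second half, $F_1$ carries the new state and the spare symbol is the other value that the box allows for $\rho_F$.

For each $F$, fix $\lambda(F_1,F)$ disjoint paths from $F_1$ to $F$, each meeting $F_1$ only at its start. In both halves of the wire, the later vertices of each path carry the *old* load of its starting vertex.

**Rectangles.** At each halving state there are five pieces, one for each box on the left of Eq. (C1). In each, $F_1$ carries the state. Every other variable carries the values, at that address, of the cables through it.

Boxes and coefficients are assigned along the sequence. The first end has box $e\otimes g_2$ and coefficient $1$. At a state that is not halving, the outgoing piece has the same box as the incoming piece and the opposite coefficient.

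At a halving state with incoming table $\tau\,e\otimes g_2$, the rectangles receive the coefficients
$$-\tfrac\tau2\,(1,1,-1,-1,1),$$
and the outgoing table is $\tfrac\tau2\,e'\otimes g_2$. If the incoming box is $e'\otimes g_2$, exchange $e$ and $e'$ throughout. By Eq. (C1), the tables at every state sum to zero.

Finally, the color of a piece records its kind, its box, the sign of its coefficient, and the marks of its states. The two ends count as different kinds. For a wire, the color also records $v$, $F$, and the change in the form values of $v$.

There are boundedly many colors, and each load has $O(M^h)$ possible values. This proves the alphabet bound and property 4.

### C.4 Verification

**Views identify pieces.** Any view other than that of $F_1$ identifies an end, by its color. The $F_2$-view and the $F_3$-view each identify a rectangle, by its color and (G2). The carrier's view of a level-$j$ wire shows the old mark and at least $j$ old loads. It therefore identifies the wire, by Lemma 5. In particular, distinct pieces are disjoint.

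**Nullity and property 3.** The $F_1$-marginal of $z$ vanishes because the tables at each state sum to zero.

For $F\ne F_1$, switching $\rho_F$ within the box pairs off the cells of a piece. Paired cells have the same $F$-view and opposite values of $z$. When $F$ is the carrier of a wire, this pairing keeps the spare symbol fixed and exchanges the two halves. So $z$ is null and its cells pair off.

There are $L$ halving states, so the last end has coefficient $\pm2^{-L}$.

**Property 2.** Let $z'$ be null and supported on $S$. On the first end, its sum along each token vanishes. It is therefore a multiple of that end's box. Subtract the corresponding multiple of $z$. We show, along the sequence, that the remainder is zero.

At a state that is not halving, the $F_1$-marginal forces the outgoing table to vanish when the incoming one does. Within a wire, each carrier view belongs to exactly two cells of $S$, one in each half. So the second half vanishes when the first does.

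At a halving state, fix the tokens of all constraints other than $F_1,F_2,F_3$. The $F_2$- and $F_3$-marginals force the table on each rectangle to be a multiple of its box. By the $F_1$-marginal, the outgoing table is minus their sum. It thus has zero row and column sums, and so is a multiple of the outgoing box.

By the uniqueness in Eq. (C1), any nonzero such combination of the rectangles has a nonzero component along the incoming box. Hence the rectangles and the outgoing table all vanish.

**Property 1.** Suppose every view of $x$ occurs in $S$. The copies of $\rho_F$ agree across each edge of $G-F$, and this graph is connected. So $x$ has well-defined tokens, including a color. Its loads on $F_1$ form a state $s$ of the sequence.

Every view other than that of $F_1$ comes from a cell with the color of $x$. By Lemma 1, each variable lies in a constraint other than $F_1$. So does each edge with an endpoint outside $F_1$. Consequently, $x$ obeys every condition on such a variable or edge that holds in all cells of its color. Also, since $m\ge3$, each token is seen by a constraint other than $F_1$. The tokens of $x$ therefore lie in the box named by its color.

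We now distinguish the three kinds of color.

*End.* The color fixes every load, so $x$ belongs to that end.

*Rectangle.* The mark shows that $s$ is a halving state, at some $u_1\in U$. Each cable has at most one vertex in $F_1$, so the edge conditions make its value constant along it. The $F_2$- and $F_3$-views come from rectangles at addresses $u_2,u_3\in U$. By (G3), the three addresses coincide and all cable values are those of $u_1$. Thus $x$ belongs to the rectangle of its color at that address.

*Wire.* Let $v$ and $F$ be the variable and carrier named by the color. The $F$-view of $x$ identifies a wire $W$, of some level $j$. The mark of $s$ is either the old or the new mark of $W$, as determined by the mark at $v$.

Follow the edge conditions backward along the paths from $F$ to $F_1$. On a path starting at $v$, use the change recorded in the color. This shows that $s$ agrees with the corresponding state of $W$ on at least $j$ variables. By Lemma 5, $s$ is that state. The same conditions show that the loads outside $F_1$ are those of $W$.

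Lastly, $v$ lies in a constraint other than $F_1$, and this constraint is not $F$. It sees the color, the mark at $v$, the token $\rho_F$, and the spare symbol. So the spare symbol is correct for that half of $W$, and $x\in S$. ∎

## Appendix D: Two Indistinguishable Distributions

Write $z=z^+-z^-$ for the positive and negative parts of $z$. They have the same total mass $Z\ge1$. Put
$$P'=z^-/Z,\qquad Q=z^+/Z .$$
These distributions have the same $\sigma$-marginals. By property 3, they also have the same entropy.

Choose a cell $b$ with $z(b)=-2^{-L}$, and let $P$ be $P'$ conditioned on avoiding $b$. The total variation distance between $P$ and $P'$ is $\delta=2^{-L}/Z$.

The marginals of $P$ determine it uniquely. By properties 1 and 2, any distribution with those marginals has the form $P+tz$. Nonnegativity on a cell with $z>0$ gives $t\ge0$. Nonnegativity at $b$ gives $t\le0$.

It remains to turn this rigidity into an entropy gap of order $\log k$.

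### D.1 Attaching entropy

By property 4, there is a token vector $\rho^\circ$ with
$$(-1)^{m-1}z(\rho=\rho^\circ)\ge cZ .$$
Let $E$ be the event that $\rho_F=\rho_F^\circ$ for at least one $F$. Every proper subfamily of the tokens is visible to some constraint, and $z$ is null. Inclusion–exclusion therefore leaves only its top term:
$$Q(E)-P'(E)=z(E)/Z=(-1)^{m-1}z(\rho=\rho^\circ)/Z\ge c .\tag{D1}$$

Draw $\omega$ uniformly from $\{1,\dots,M\}$. Beside each copy of $\rho_F$, write $\omega$ if $\rho_F=\rho_F^\circ$, and write $0$ otherwise. The alphabets now have size $O(M^{h+1})$. This operation lifts each distribution $T$ on $S$ to a distribution $\widetilde T$ with
$$H(\widetilde T)=H(T)+T(E)\log M .\tag{D2}$$
For fixed $\omega$, it acts separately on each variable. It therefore preserves equality of marginals.

### D.2 The gap

Set $p=\widetilde P$ and $p'=\widetilde{P'}$. Their total variation distance is $\delta$.

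We claim that $p=p_\sigma$. Let $q$ have the marginals of $p$. Erasing the new symbols turns $q$ into $P$, by the uniqueness just proved.

Under $q$, the symbol beside $\rho_F$ is constant on the connected graph $G-F$. It is nonzero exactly when $\rho_F=\rho_F^\circ$. Nonzero symbols beside two different tokens agree, because a third constraint sees both. So each cell has at most $M$ extensions if it lies in $E$, and one otherwise. Equation (D2) gives $H(q)\le H(p)$, proving the claim.

On the other hand, $\widetilde Q$ has the marginals of $p'$. By Eqs. (D1) and (D2),
$$H_\sigma(p')\ge H(\widetilde Q)\ge H(p')+c\log M .$$
Concavity of entropy gives $H(p')\ge(1-\delta)H(p)$. Hence
$$H_\sigma(p')-H_\sigma(p)\ge c\log M-\delta n\log k .$$

Finally, take $M=\lfloor(k/C)^{1/(h+1)}\rfloor$, so that $k$ letters suffice. Then
$$\log M\ge c\log k,\qquad L\ge c\,k^{(hw-4)/(h+1)} .$$
Given $\eta>0$, choose $h$ so large that $(hw-4)/(h+1)>\max(0,w-\eta)$. For all large $k$ we then have $\delta\le\exp(-k^{w-\eta})$, and $\delta n\log k\to0$. This proves part (b). ∎
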